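\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sign}{sign}

\title{Weisfeiler-Lehman Embedding Is Sample-Optimal\\ among Efficient Learners of Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weisfeiler-Lehman (WL) embedding replaces layers of a graph neural network (GNN) by a table with one entry for each of the $J$ local atomic patterns. The table is easy to train, but it needs about $J$ molecules, far more than a small GNN has parameters. We show that this cost cannot be avoided. Under a sparse learning-with-errors assumption, no polynomial-time learner that sees $J^{1-\delta}$ labeled molecules beats random guessing on every distribution. This holds at every fixed depth, for noise-free labels produced by a ReLU GNN with one neuron per layer, a Boolean embedding and a linear classifier on the sum readout. WL embedding therefore attains the optimal exponent. The usual reductions from constraint satisfaction stop at $\sqrt J$. We pass that point by encoding each label as the outcome of a hidden sequence of fair bets.
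\end{abstract}

\section{Introduction}
Labeled molecules are expensive, so a model of chemical properties is judged largely by how much data it needs. Ishiguro, Oono and Hayashi~\cite{ioh} proposed \emph{WL embedding}, which gives a free vector to every combination of an atom and its neighbors. They showed that it can stand in for a ReLU layer and argued that it is easier to train. They also identified its weakness, which they call the sparsity problem: the table grows rapidly when the label expansion is iterated. On QM9, one, two and three expansions give $49$, $4{,}958$ and $168{,}225$ labels, and the test error of the plain embedding rises from $8.6$ to $14.3$.

This leaves a basic question. A narrow GNN has few parameters but may be hard to train, while WL embedding is easy to train but has many parameters. Can some architecture or optimizer have both advantages? There is reason for hope. The table computed by a narrow GNN resembles a low-rank tensor, and such a tensor with $J$ entries can be completed efficiently from about $\sqrt J$ of them~\cite{bm}.

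We show that, in the worst case and under a cryptographic assumption, the answer is no. Consider one ReLU layer with a single neuron, on molecules with $K$ atom types and valence at most $\Delta$, so that $J=\Theta(K^{\Delta+1})$. The number of molecules needed for constant accuracy is as follows.
\begin{center}
\begin{tabular}{l|l}
Learner & Labeled molecules\\ \hline
Exhaustive search & $O(K)$\\
WL embedding, trained in polynomial time & $O(K^{\Delta+1})$\\
Any polynomial-time learner (this paper) & at least $K^{\Delta+1-\delta}$ for every $\delta>0$
\end{tabular}
\end{center}
The same conclusion holds at every fixed depth. It also holds for a fixed set of atom types as the number of expansions grows: placing $L$ one-neuron layers on top of a WL embedding costs as much data, in the exponent, as expanding the labels $L$ more times. Unlabeled data from the same distribution and active selection of the labels do not help. The sparsity problem is thus the price of efficient training, whatever model is trained.

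\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$. A \emph{molecule} is a simple graph $G=(\mathcal V,\mathcal E)$ of maximum degree at most $\Delta$ with node labels $\ell_i\in[K]$. The neighbors of node $i$ form $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. The \emph{advantage} of a circuit between two distributions is the absolute difference of its acceptance probabilities.

\section{Related Work}
\paragraph{WL Algorithm and the Sample Size of GNNs}
Counts of expanded labels underlie the WL kernel~\cite{sher} and circular fingerprints~\cite{ecfp}, and expanded labels determine everything that message passing computes~\cite{xu,morris}. Aamand et al.~\cite{aamand} determine how small a network can simulate the expansion. VC dimension and margin bounds~\cite{wlvc,margin} describe the sample size when computation is free. Kiani et al.~\cite{kiani} prove correlational statistical query lower bounds for shallow GNNs of growing dimension. In our setting an efficient learner exists, and the question is how much data it must use.

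\paragraph{Gaps between Statistics and Computation}
Daniely, Linial and Shalev-Shwartz~\cite{dls} used random constraint satisfaction to show that halfspaces over $3$-sparse vectors in dimension $n$ need nearly $n^{3/2}$ examples in polynomial time. Barak and Moitra~\cite{bm} relate tensor completion to the same threshold, and Daniely and Vardi~\cite{dv} derive hardness of learning from local pseudorandom generators. Applied to a narrow GNN, such reductions place one constraint in one receptive field. They stop at $\sqrt J$, because beyond that density the constraints can be refuted efficiently, even on an adversarial hypergraph~\cite{agk}. We know of no earlier reduction that exceeds $\sqrt J$ for GNNs of constant width.

Two lines of work suggest that more might be true. Hsieh and Kothari~\cite{hk} give low-degree evidence that refuting a dense random system of degree-$r$ equations in $n$ real unknowns takes about $n^r$ equations. In sparse regression, hiding a nearly null direction in the covariates appears to square the sample size~\cite{kkmr,bdt}. These works begin with a planted model that already has the required inhomogeneous relations. Our main step is to build such relations by a reduction.

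\paragraph{Sparse Learning with Errors}
Sparse learning with errors (LWE)~\cite{jls24} combines the small additive noise of LWE~\cite{regev} with the sparse equations of noisy XOR~\cite{feige,alek}. Bangachev et al.~\cite{bbtv} reduce it to tensor completion by expanding a trigonometric function of a sum, and we borrow that expansion. Encrypting a bit as a polynomial evaluated at a secret point goes back to Fellows and Koblitz~\cite{fk}. Over finite fields, low-degree generators with a preprocessed seed appear in~\cite{jls21}. A linear readout cannot reduce modulo a prime, so our construction has to work over the reals.

\section{Learning with WL Embedding}

\subsection{Iterated Labels}
Let $c_0(i)=\ell_i$, and let $c_{s+1}(i)$ consist of $c_s(i)$ and the multiset $\{c_s(j)\mid j\in\mathcal N_i\}$. Let $J_s$ be the number of values that $c_s$ takes over all molecules. The label $c_s(i)$ determines, and is determined by, the rooted labeled tree of non-backtracking walks of length at most $s$ from $i$~\cite{kv}. When $G$ is a tree, this is the ball of radius $s$ around $i$. If $\kappa_s$ counts rooted labeled trees of height at most $s$ with at most $\Delta-1$ children per node, then $J_0=\kappa_0=K$ and
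\begin{equation}\label{eq:count}
\kappa_s=K\binom{\kappa_{s-1}+\Delta-1}{\Delta-1},\qquad J_s=K\binom{\kappa_{s-1}+\Delta}{\Delta}.
\end{equation}

We use the model of~\cite{ioh}. It embeds the $T$-fold expanded label as $h_i^{(0)}=x(c_T(i))$, applies $L$ message-passing layers, and ends with a sum readout and a linear classifier:
\begin{equation}\label{eq:readout}
F(G)=\Big\langle w,\sum_{i\in\mathcal V}h_i^{(L)}\Big\rangle+b,\qquad f(G)=\sign F(G).
\end{equation}
The case $T=0$ is the ordinary atomic embedding. Since $h_i^{(L)}$ is a function of $c_{T+L}(i)$, the whole network can be replaced by a WL embedding with $J:=J_{T+L}$ entries.

\subsection{One-Neuron Networks}
A \emph{one-neuron network} has a scalar embedding $x$ with values in $\{0,1\}$ and the fixed layers
\begin{equation}\label{eq:neuron}
h_i^{(l)}=\relu\Big(\sum_{j\in\bar{\mathcal N}_i}h_j^{(l-1)}-\Delta\Big),\qquad l=1,\dots,L.
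\end{equation}
Its only parameters are $J_T$ bits and the two numbers $w,b$. Call node $i$ \emph{active} if $h^{(0)}_i=1$. By induction, $h_i^{(L)}=1$ if all nodes within distance $L$ of $i$ are active and all nodes within distance $L-1$ have degree $\Delta$. We then say that $i$ \emph{fires}. Otherwise $h_i^{(L)}=0$. The network therefore counts the occurrences of one functional group whose admissible atoms are unknown.

Our results hold as $J\to\infty$ in each of two regimes. In both, $\Delta$ and $L\ge1$ are fixed, and the estimates of $J$ follow from~\eqref{eq:count}.
\begin{itemize}
\item[(A)] \emph{Many atom types.} Here $T=0$, $\Delta\ge2$ and $K\to\infty$. Put $r=1+\Delta\sum_{l=0}^{L-1}(\Delta-1)^l$. Then $J=\Theta(K^r)$.
\item[(B)] \emph{Many expansions.} Here $K\ge2$ is fixed, $\Delta\ge3$ and $T\to\infty$. Put $r=\Delta(\Delta-1)^{L-1}$. Then $J=\Theta(\kappa_T^{\,r})=\Theta\big(J_T^{(\Delta-1)^L}\big)$.
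\end{itemize}

\subsection{Hardness Assumption}
Fix an arity $k$, a modulus $q$ and a noise distribution $\chi$ on $\Z$. A \emph{secret} consists of $k$ uniformly random functions $\phi_1,\dots,\phi_k:[n]\to\Z_q$. A \emph{planted sample} is a pair $(\alpha,c)$ with $\alpha$ uniform in $[n]^k$ and
\[
c=\phi_1(\alpha_1)+\dots+\phi_k(\alpha_k)+e \pmod q,\qquad e\sim\chi .
\]
Planted samples share the secret and are otherwise independent. In a \emph{null sample}, $c$ is uniform and independent of $\alpha$.

\begin{assumption}[Sparse LWE]\label{ass}
For all constants $k\ge3$ and $\eta,C>0$, there are a modulus $q$ with $n^C\le q\le n^{O(1)}$ and a distribution $\chi$ on the integers in $[-q/n^C,q/n^C]$, computable and samplable in polynomial time, with the following property. Every polynomial-size circuit family has advantage less than $1/2$ between $\lfloor n^{k/2-\eta}\rfloor$ planted samples and as many null samples, for all large $n$.
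\end{assumption}

This is sparse LWE with all nonzero coefficients equal to one and an inverse-polynomial noise rate. The exponent $k/2$ is the conjectured threshold for noisy XOR, where it is supported by sum-of-squares and low-degree lower bounds~\cite{kmow,mao}. For constant $k$, the assumption is not known to follow from worst-case lattice problems. We use it only with $k=2r$.

\section{Analysis}
We begin with the two upper bounds, which are standard.

\begin{proposition}\label{prop:upper}
Fix any distribution of molecules, and ask for error $\epsilon\le1/2$ with probability $0.9$. Exhaustive search learns one-neuron classifiers from $O(J_T\epsilon^{-1}\log\epsilon^{-1})$ examples. WL embedding learns every classifier~\eqref{eq:readout}, of any width, from $O(J\epsilon^{-1}\log\epsilon^{-1})$ examples in polynomial time.
\end{proposition}
\begin{proof}
In a class of VC dimension $v$, any hypothesis consistent with $O(v\epsilon^{-1}\log\epsilon^{-1})$ examples meets the requirement~\cite{behw}. One-neuron classifiers label $m$ molecules in at most $2^{J_T}\cdot2(m+1)$ ways, so their VC dimension is $O(J_T)$. Every classifier~\eqref{eq:readout} is a halfspace in the $J$ counts of the labels $c_{T+L}$. These halfspaces have VC dimension at most $J+1$. Linear programming finds a consistent one, and its coefficients form a scalar WL embedding.
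\end{proof}

The label counts span a space of dimension at most $J$, and \cite{ioh} uses this dimension to measure the capacity of WL embedding. One neuron has far less capacity. Our main theorem says that an efficient observer can hardly tell the difference.

\begin{definition}
A random list $(X_a,y_a)_{a\le N}$ with $y_a\in\{\pm1\}$ has \emph{pseudorandom labels} if there is a second random list, whose labels are independent fair signs independent of all its $X_a$, such that every polynomial-size circuit family has advantage $o(1)$ between the two.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds. Fix $\delta\in(0,1)$ and let $N=\lfloor J^{1-\delta}\rfloor$. In each of the regimes (A) and (B), one can sample in time $J^{O(1)}$ a one-neuron network $F$ and a list $(G_a,y_a)_{a\le N}$ of labeled molecules, all of them trees, such that:
\begin{enumerate}
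\item[(i)] with probability $1-o(1)$ we have $\max_a|F(G_a)-y_a|=o(1)$, and hence $f(G_a)=y_a$ for all $a$;
\item[(ii)] the list has pseudorandom labels.
\end{enumerate}
\end{theorem}

To state the consequence for learning, we give the learner generous access to the data. It receives a list of $J^{O(1)}$ molecules. It sees the labels of $m$ of them, chosen at random or adaptively. It must then predict the label of a uniformly random molecule from the list. Any distribution-free learner can be run in this way, with unlimited unlabeled data.

\begin{corollary}\label{cor:learn}
Suppose Assumption~\ref{ass} holds, and fix $\delta\in(0,1)$. For every learner that runs in time $J^{O(1)}$ and sees $m\le J^{1-\delta}$ labels, there is a list labeled by a one-neuron classifier on which it succeeds with probability at most $1/2+o(1)$. For every such learner with real-valued predictions, there is a list with targets $\pm1$ on which some one-neuron network has maximum error $o(1)$, while the learner has mean absolute error at least $1-o(1)$.
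\end{corollary}

The learner may use any architecture, width or optimizer. By Proposition~\ref{prop:upper}, the exponent of $J$ cannot be improved.

The proofs are in the Supplementary Material, and we explain the idea here. A firing node computes a product of $r$ hidden bits. The sum readout therefore evaluates a degree-$r$ polynomial, specified by the molecule, at a hidden vector $z$ of about $n=J^{1/r}$ signs. WL embedding linearizes this polynomial. Revealing the values of single monomials $z^\alpha$ is safe only for about $n^{r/2}=\sqrt J$ examples. Revealing the product $c=z^\alpha z^\beta$ of two monomials is a constraint of arity $2r$, and should be safe for almost $n^r=J$ examples. The difficulty is that such a constraint does not carry a label. The polynomial $z^\alpha-cz^\beta$ equals $0$, and $z^\alpha+cz^\beta$ equals $\pm2$ with a sign that we cannot choose.

We treat this as a fair bet, which we may secretly place or decline. A gambler who doubles the stake until the first win ends exactly one unit ahead, except with probability $2^{-H}$ after $H$ rounds. So a sum of $O(\log n)$ such polynomials can be steered to either label. Each round uses its own hidden vector. The decision in a round then depends only on the secrets of earlier rounds, and we can replace the rounds by pure noise from the last to the first.

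Parities alone do not suffice for this plan. Exact parities fall to Gaussian elimination, and a parity flipped by noise would place a large unwanted bet. We therefore use angles in place of signs, so that noise moves each payoff only slightly.

We close with two complements. The molecules in Theorem~\ref{thm:main} have $J^{O(1)}$ atoms, and a second neuron makes them small.

\begin{proposition}\label{prop:small}
Theorem~\ref{thm:main} and Corollary~\ref{cor:learn} also hold for trees with $O(\log^{r+3}J)$ atoms, if the target may have a two-dimensional embedding and two ReLU neurons per layer, with weights of magnitude $J^{O(1)}$.
\end{proposition}

For low-degree methods, no assumption is needed. Our sampler first draws a table of random indices, called \emph{addresses}, independently of the network and the labels.

\begin{proposition}\label{prop:low}
Without Assumption~\ref{ass}, there is a sampler as in Theorem~\ref{thm:main} that satisfies (i) and the following, for some $D=J^{\Omega(1)}$. With probability $1-o(1)$ over the addresses, and conditionally on them, the labels $y_1,\dots,y_N$ are independent fair signs that are independent of any $D$ of the molecules.
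\end{proposition}

Consequently, a prediction of $y_a$ has zero correlation with $y_a$ if it is a sum of terms that each depend only on the addresses, the other labels and at most $D$ molecules.

\section{Conclusion}
We asked whether efficient training of a small GNN can use less data than WL embedding. Under the sparse LWE assumption it cannot save any fixed power of $J$, even for one neuron per layer. The result is asymptotic and concerns worst-case distributions. It does not conflict with the gains that the factorized embeddings of~\cite{ioh} achieve on real data. It shows that any guarantee of a polynomial saving must use some further property of the molecules or the task. Whether the same bound follows from noisy XOR with a constant noise rate remains open.

\appendix
\newpage
\begin{center}\LARGE Supplementary Material\end{center}

\section{Polynomials with Pseudorandom Values}\label{app:poly}
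Fix an integer $r\ge2$ and $\eta\in(0,r)$, and set
\[
H=\lceil16(r+2)\ln n\rceil,\qquad B=2H,\qquad A=2^{3H},\qquad M=2^{r+1}HB^r,\qquad C=12(r+2)+1 .
\]
Note that $n^{11(r+2)}\le2^H\le2n^{11.1(r+2)}$. Let $q$ and $\chi$ be given by Assumption~\ref{ass} for the constants $(2r,\eta/2,C)$, and let $N\le n^{r-\eta}$. Throughout, $n$ is large.

\begin{lemma}\label{lem:amp}
Every polynomial-size circuit family has advantage at most $n^{-\eta/6}$ between $N$ planted samples and $N$ null samples of arity $2r$, for all large $n$.
\end{lemma}
\begin{proof}
Suppose a family does better for infinitely many $n$. From $\lfloor n^{r-\eta/2}\rfloor$ samples, form $t=\lfloor n^{\eta/2}\rfloor$ disjoint batches of size $N$. For each batch, draw a fresh secret $\phi'$ and add $\sum_p\phi'_p(\alpha_p)$ to every $c$. Planted batches now have independent uniform secrets, and null batches remain null. In both cases the batches are i.i.d.

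Run the circuit on each batch, and compare its acceptance frequency with the midpoint of its two acceptance probabilities. By Hoeffding's inequality, this test errs with probability at most $\exp(-tn^{-\eta/3}/2)=o(1)$. Fixing its coins gives a circuit that contradicts Assumption~\ref{ass}.
\end{proof}

\begin{lemma}\label{lem:poly}
One can sample in time $n^{O(1)}$ a vector $z$ of $4rHBn$ signs and a list $(P_a,y_a)_{a\le N}$ with the following properties. Each $P_a$ is a list of $M$ monomials of degree $r$ with integer coefficients in $[-A,A]$, and $P_a(z)$ denotes their sum at $z$.
\begin{enumerate}
\item[(i)] With probability at least $1-1/n$, we have $|2^{-B}P_a(z)-y_a|\le3/n$ for all $a$.
\item[(ii)] The list has pseudorandom labels.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in\Z_q$, write $\cs u=\cos(2\pi u/q)$ and $\sn u=\sin(2\pi u/q)$.

\medskip\noindent\emph{Step 1: the bets.}
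For each round $j\in[H]$, draw an independent secret $\phi^j_1,\dots,\phi^j_{2r}$. For $\alpha,\beta\in[n]^r$ put
\[
\Phi_j(\alpha)=\sum_{p=1}^r\phi^j_p(\alpha_p),\qquad \Psi_j(\beta)=\sum_{p=1}^r\phi^j_{r+p}(\beta_p).
\]
Given the secrets, the $N$ examples are generated independently. We describe one and omit the index $a$. Draw a fair sign $y$ and set $\rho_0=y$. The number $\rho_j$ will be the amount still to be won after round $j$. For $j=1,\dots,H$, do the following.
\begin{enumerate}
\item Choose $s_j\in\Z_q$ with $|\sn s_j-2^{-j-1}\rho_{j-1}|\le2\pi/q$.
\item Draw uniform \emph{addresses} $\alpha^j,\beta^j\in[n]^r$ and $e_j\sim\chi$, and put $c_j=\Phi_j(\alpha^j)+\Psi_j(\beta^j)+e_j$.
\item Draw a uniform $\omega_j\in\Z_q$, and put
\begin{equation}\label{eq:uv}
u_j=\omega_j-s_j,\qquad v_j=\omega_j+s_j+c_j .
\end{equation}
\item Put $\theta_j=\Phi_j(\alpha^j)+\omega_j$ and $\rho_j=\rho_{j-1}(1-\sn\theta_j)$.
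\end{enumerate}
Since $|\rho_{j-1}|\le2^{j-1}$, some element of $\Z_q$ meets the first requirement with error at most $\pi/q$. A search over $\Z_q$ in finite precision therefore finds a valid $s_j$. We fix such a rule, so that $s_j$ is a polynomial-time function of $y,\theta_1,\dots,\theta_{j-1}$. The \emph{public data} of round $j$ are $(\alpha^j,\beta^j,u_j,v_j)$.

\medskip\noindent\emph{Step 2: the total payoff is close to $y$.}
Define
\begin{equation}\label{eq:payoff}
Y=\sum_{j=1}^H2^j\Big[\cs\big(\Phi_j(\alpha^j)+u_j\big)-\cs\big(\Psi_j(\beta^j)-v_j\big)\Big].
\end{equation}
The bracket equals $\cs(\theta_j-s_j)-\cs(\theta_j+s_j+e_j)$, which is within $2\pi n^{-C}$ of $2\sn s_j\sn\theta_j$. As $q\ge n^C$, the $j$-th term of~\eqref{eq:payoff} is within $6\pi2^jn^{-C}$ of
\[
\rho_{j-1}\sn\theta_j=\rho_{j-1}-\rho_j .
\]
Summing over $j$ gives
\begin{equation}\label{eq:telescope}
|Y-(y-\rho_H)|\le12\pi2^Hn^{-C}\le1/n .
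\end{equation}

Because of the $\omega_j$, the angles $\theta_j$ are independent and uniform in $\Z_q$. Hence $\sn\theta_j$ is symmetric and $\E\sn^2\theta_j=1/2$. For $|\xi|\le1$,
\[
\tfrac12\big(\sqrt{1-\xi}+\sqrt{1+\xi}\big)=\sqrt{\tfrac12+\tfrac12\sqrt{1-\xi^2}}\le\sqrt{1-\xi^2/4}\le1-\xi^2/8 .
\]
Therefore $\E\sqrt{1-\sn\theta_j}\le15/16$, and $\E|\rho_H|^{1/2}\le(15/16)^H\le n^{-r-2}$. Markov's inequality gives $\Pr(|\rho_H|>1/n)\le n^{-r-3/2}$. By~\eqref{eq:telescope} and a union bound, with probability at least $1-1/n$ all $N$ examples satisfy $|Y-y|\le2/n$.

\medskip\noindent\emph{Step 3: the payoff is a polynomial of degree $r$.}
For $u,a_1,\dots,a_r\in\Z_q$,
\begin{equation}\label{eq:expand}
\cs(u+a_1+\dots+a_r)=\sum_{S\subseteq[r]}\mathrm{Re}\big(\mathrm i^{|S|}e^{2\pi\mathrm iu/q}\big)\prod_{p\notin S}\cs a_p\prod_{p\in S}\sn a_p .
\end{equation}
The sums $\sum_{d=1}^B2^{-d}z_d$ with $z_d\in\{\pm1\}$ are exactly the odd multiples of $2^{-B}$ in $(-1,1)$. Approximate each of the $4rHn$ numbers $\cs\phi^j_p(i)$ and $\sn\phi^j_p(i)$ by such a sum, to within $2^{1-B}$. All these digits together form $z$, which depends only on the secrets.

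Substitute~\eqref{eq:expand} and these approximations into~\eqref{eq:payoff}, and multiply out. This gives $2H\cdot2^r\cdot B^r=M$ monomials of degree $r$ in $z$, with coefficients of magnitude at most $2^{H-r}$. Each product of $r$ factors has changed by at most $r2^{1-B}$, so the total has changed by at most $r2^{H+r+3-B}$. Multiply each coefficient by $2^B$ and replace it by an integer at distance at most $1$. The result is $P$. Its coefficients lie in $[-A,A]$, and
\[
|2^{-B}P(z)-Y|\le r2^{H+r+3-B}+M2^{-B}\le1/n .
\]
With Step 2, this proves (i). The variables that occur in $P$ are determined by the addresses, and its coefficients by the $u_j$ and $v_j$. So $P$ is a polynomial-time function of the public data alone.

\medskip\noindent\emph{Step 4: the public data hide the labels.}
For $0\le j\le H$, let $\mathsf E_j$ be the following distribution of the labels and public data of all $N$ examples. The labels and rounds $1,\dots,j$ are generated as in Step 1. The public data of the later rounds are uniform and independent of everything else. Then $\mathsf E_H$ is the true distribution, and in $\mathsf E_0$ the labels are independent of all public data.

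Fix $j\ge1$, and suppose we are given $N$ samples of arity $2r$ that are either all planted or all null. Draw the secrets of rounds $1,\dots,j-1$ and the labels, and run those rounds for every example. This determines $s_j$ for each example, without any use of the secret of round $j$. Use the $a$-th given sample as $(\alpha^j,\beta^j,c_j)$ in example $a$, draw $\omega_j$, and apply~\eqref{eq:uv}. Fill the later rounds with uniform data. The unknown angle $\theta_j$ is never needed.

If the samples are planted, the output has distribution $\mathsf E_j$. If they are null, then $(\omega_j,c_j)$ is uniform and independent of the addresses, the labels and the earlier rounds. For each value of $s_j$, the map~\eqref{eq:uv} is a bijection of $\Z_q^2$. So $(u_j,v_j)$ is uniform and independent as well, and the output has distribution $\mathsf E_{j-1}$.

By Lemma~\ref{lem:amp}, applied with the worst $j$ for each $n$, a polynomial-size circuit family has advantage at most $Hn^{-\eta/6}=o(1)$ between $\mathsf E_H$ and $\mathsf E_0$. Since the $P_a$ are computed from the public data, (ii) follows.
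\end{proof}

\section{From Words to Molecules}

\begin{lemma}\label{lem:gadget}
In each regime there are a set $\Sigma$ of \emph{symbols} with $|\Sigma|^r=\Theta(J)$ and a map from lists of $t\ge1$ words in $\Sigma^r$ to molecules, with the following properties. The molecule is a tree with $O(t\log J)$ nodes. For every $\Sigma_1\subseteq\Sigma$ there is a Boolean embedding $x$ such that, for every list, the number of firing nodes equals the number of listed words that lie in $\Sigma_1^r$. The molecule and the embedding are computable in time polynomial in $t$ and $J$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the rooted tree whose leaves have depth $L$ and whose other nodes have degree $\Delta$. We turn each word into a \emph{gadget} built from $\mathcal T$, and link the gadgets in a chain.

\medskip\noindent\emph{Regime (A).}
Let $\Sigma=[K-1]$. The tree $\mathcal T$ has $r$ nodes. Label them, in a fixed order, by the symbols of the word, and say that each of them \emph{carries} its label. Link consecutive gadgets through a new node of label $K$ that is adjacent to one leaf of each, using no leaf twice. Let $x$ be the indicator of $\Sigma_1$.

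The root of a gadget fires exactly when its word lies in $\Sigma_1^r$. Linking nodes are inactive, so they do not fire. Every other node is within distance $L-1$ of a leaf of its gadget. That leaf either has degree $1<\Delta$ or is adjacent to a linking node. In both cases the node does not fire.

\medskip\noindent\emph{Regime (B).}
Let $T\ge2$. A symbol is a rooted labeled tree, with at most $\Delta-1$ children per node, of the following form. The root has label $1$ and exactly $\Delta-1$ children. Each child has label $1$ and heads a subtree of height exactly $T-1$. There are $(\kappa_{T-1}-\kappa_{T-2})/K=\Theta(\kappa_{T-1})$ choices for such a subtree. Hence
\[
|\Sigma|=\Theta(\kappa_{T-1}^{\Delta-1})=\Theta(\kappa_T),\qquad|\Sigma|^r=\Theta(J).
\]
By~\eqref{eq:count}, $\log\kappa_s=(\Delta-1)\log\kappa_{s-1}+O(1)$ and $\kappa_s\to\infty$. So $\log\kappa_T=\Theta((\Delta-1)^T)$, and a symbol has $O(\log J)$ nodes.

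The tree $\mathcal T$ has $r$ leaves. Give its other nodes the label $2$, and replace its leaves by the symbols of the word. Link consecutive gadgets by an edge between two nodes of depth $T+L$. Attach at most one link to each of the $r$ symbols in a gadget.

Call a node \emph{deep} if it has $\Delta$ neighbors and a path of length $T$ leaves it through each of them. Every node of depth at most $L$ in its gadget is deep. From a node of greater depth, a path of length $T$ must either start toward the parent or descend and cross the one link in its symbol. At most two neighbors qualify, and $\Delta\ge3$, so such a node is not deep.

Say that a node \emph{carries} the symbol $\sigma$ if it is deep, has label $1$, has exactly one neighbor of label $2$, and the part of its radius-$T$ ball away from that neighbor is $\sigma$. The nodes that carry symbols are exactly those of depth $L$. Each carries the symbol placed there, since the far end of a link below it is at distance $T+1$.

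Declare a node active if it is deep and has label $2$, or if it carries a symbol in $\Sigma_1$. These conditions depend only on the radius-$T$ ball, so they define a function $x$ of $c_T$. The root of a gadget fires exactly when its word lies in $\Sigma_1^r$. Every other node is within distance $L$ of a node of depth greater than $L$. That node is inactive, so no other node fires.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:learn}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Sigma$ from Lemma~\ref{lem:gadget}, and set $n=\lfloor|\Sigma|/\ln^4|\Sigma|\rfloor$ and $\eta=r\delta/2$. Then $J=n^{r+o(1)}$, so $N\le n^{r-\eta}$ for large $J$. Sample $z$ and $(P_a,y_a)_{a\le N}$ by Lemma~\ref{lem:poly}.

The vector $z$ has $O(n\log^2n)$ coordinates. We may therefore assign a distinct symbol $[\nu,\tau]$ to each coordinate $\nu$ and each sign $\tau\in\{\pm1\}$. Let $\Sigma_1$ consist of the symbols $[\nu,z_\nu]$, and let $x$ be the corresponding embedding.

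We turn $P_a$ into a list of words. For each of its monomials $\gamma z_{\nu_1}\cdots z_{\nu_r}$ and each $\tau\in\{\pm1\}^r$, list the word $([\nu_1,\tau_1],\dots,[\nu_r,\tau_r])$ with multiplicity
\begin{equation}\label{eq:mult}
A+\gamma\,\tau_1\cdots\tau_r\in\{0,\dots,2A\}.
\end{equation}
Let $G_a$ be the molecule of this list. For each monomial, exactly one $\tau$ gives a word in $\Sigma_1^r$, namely $\tau=(z_{\nu_1},\dots,z_{\nu_r})$. Hence $G_a$ has $MA+P_a(z)$ firing nodes. With $w=2^{-B}$ and $b=-2^{-B}MA$, we obtain
\[
F(G_a)=2^{-B}P_a(z).
\]
Part (i) now follows from Lemma~\ref{lem:poly}(i). The molecule $G_a$ is computed from $P_a$ in polynomial time without using $z$. So part (ii) follows from Lemma~\ref{lem:poly}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Apply Theorem~\ref{thm:main} with $\delta/2$, so that $m/N=o(1)$. Consider the test that runs the learner on a labeled list and accepts if the prediction is correct. If the labels are fair signs independent of the molecules, the test label is unseen with probability at least $1-m/N$. The test then accepts with probability at most $1/2+o(1)$.

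By (ii), the same bound holds for the list of the theorem. It persists after conditioning on the event in (i), which has probability $1-o(1)$. Some outcome in that event therefore satisfies the bound, and its labels are those of a one-neuron classifier.

For regression, clip the prediction $\hat y$ to $[-1,1]$, which cannot increase its error. Then output $+1$ with probability $(1+\hat y)/2$ and $-1$ otherwise. This classifier succeeds with probability $1-\frac12\E|\hat y-y|$. The preceding argument gives $\E|\hat y-y|\ge1-o(1)$ on a list that satisfies (i).
\end{proof}

\section{Proofs of Propositions~\ref{prop:small} and~\ref{prop:low}}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Use tagged symbols $[\nu,\tau,d]$ with $0\le d\le3H+1$. There are $O(n\log^3n)\le|\Sigma|$ of them. Let $\Sigma_1$ consist of those with $\tau=z_\nu$. Write each multiplicity~\eqref{eq:mult} in binary, and for each power $2^d$ that occurs, list the word once with all tags equal to $d$. The list has $O(MH)=O(\log^{r+2}J)$ words, so the molecule has $O(\log^{r+3}J)$ atoms.

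Add a second channel $g$. Let $g_i^{(0)}=2^d$ if node $i$ carries a symbol with tag $d$, and $g^{(0)}_i=0$ otherwise. This is a function of $c_T(i)$. For $1\le l<L$, keep~\eqref{eq:neuron} and put $g_i^{(l)}=\relu\big(\sum_{j\in\bar{\mathcal N}_i}g_j^{(l-1)}\big)$. With $W=2A(\Delta+1)^L$, let the last layer output
\[
\relu\Big(\sum_{j\in\bar{\mathcal N}_i}g_j^{(L-1)}+W\Big(\sum_{j\in\bar{\mathcal N}_i}h_j^{(L-1)}-\Delta-1\Big)\Big).
\]
The first sum is at most $W$, so the output is $0$ at every node that does not fire. At the firing root of a gadget with tag $d$, the output is $\lambda2^d$. Here $\lambda\ge1$ counts the walks of $L$ steps, with pauses allowed, from the root to a node that carries a symbol. It is the same for all gadgets. The outputs therefore sum to $\lambda(MA+P_a(z))$. After dividing $w$ by $\lambda$, the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:learn} apply unchanged.
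\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Use the sampler of Theorem~\ref{thm:main} with any $q$ and $\chi$ that satisfy the size and efficiency requirements in Assumption~\ref{ass}. The proof of (i) used nothing more. Let $D=\lfloor n^{\eta/r}\rfloor$.

In each round, every example reads one entry from each of the $2r$ secret functions. Call the addresses \emph{good} if, in every round, every nonempty set of at most $D$ examples contains one that reads an entry read by no other member of the set.

If a set of $t\ge2$ examples violates this in some round, it reads at most $t/2$ distinct entries of each function. For one function, this has probability at most
\[
\binom n{\lfloor t/2\rfloor}\Big(\frac t{2n}\Big)^t\le\Big(\frac{et}{2n}\Big)^{t/2}.
\]
The addresses for the $2r$ functions are independent. So the addresses fail to be good with probability at most
\[
H\sum_{t=2}^D\Big(\frac{eN}t\Big)^t\Big(\frac{et}{2n}\Big)^{rt}\le H\sum_{t\ge2}\big(e^{r+1}n^{-\eta/r}\big)^t=o(1).
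\]

Fix good addresses, a set $I$ of at most $D$ examples, and a round $j$. Order $I$ so that each example reads an entry that no later one reads. The map from the secret of round $j$ to the values $\Phi_j(\alpha^j)+\Psi_j(\beta^j)$ of these examples is then a surjective homomorphism onto $\Z_q^I$. Hence their $c_j$ are independent and uniform, conditionally on all labels and all earlier rounds. By~\eqref{eq:uv}, so are their pairs $(u_j,v_j)$. By induction on $j$, the public data of the examples in $I$ are independent of $y_1,\dots,y_N$. The molecules in $I$ are functions of these data.
\end{proof}

\end{document}
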